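\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Stabilizing Nash strategies for state-delay games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'iguez-Castro et al.\ obtained feedback Nash strategies for a two-player Linear-Quadratic (LQ) game with state delay and cross terms from a set of coupled Riccati-type equations. This note proves that these strategies form an equilibrium whenever they stabilize the system, using only Leibniz's rule and one completed square. The boundary conditions cancel the delayed state, and all the nonlinear terms of a player's equations are the coefficients of one quadratic form in $2n$ variables. No sign condition on the state weights or on the Bellman functional is needed. The original statement also asserts that the strategies are stabilizing. A scalar example shows that this does not follow from the equations, and it is proved here under either of two additional conditions. The explicit solution for specially chosen weights is recovered in a few lines.
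\end{abstract}

\noindent\textbf{Keywords:} Delay systems $\cdot$ Differential games $\cdot$ Nash equilibrium $\cdot$ Riccati equations

\section{Introduction}

The LQ regulator for systems with state delay goes back to Krasovskii \cite{krasovskii} and to Ross and Fl\"ugge-Lotz \cite{ross}. Its Bellman functional was constructed from the Cauchy formula in \cite{ortega1,ortega2}, and Kim and Lozhnikov \cite{kim} showed that suitable cross terms in the cost make its Riccati-type equations explicitly solvable. Rodr\'iguez-Castro, Jim\'enez-Liz\'arraga, Ortega-Mart\'inez and Santos-S\'anchez \cite{source} recently carried these ideas over to two-player games. To reach their main result, \cite[Theorem 4]{source}, they represent the costs through the fundamental matrix of the closed loop, minimize a Hamiltonian, and expand the Bellman equation term by term. Optimality then rests on a sufficiency theorem of \cite{ross}, which is stated for nonnegative functionals.

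A more direct method is to complete the square along trajectories, as is classical without delay \cite{willems,engwerda}. Direct verification was used for delay systems in \cite{alekal}, and for stochastic games with delayed controls in \cite{carmona}. The argument closest to the present one is that of Lefebvre and Miller \cite[Theorem 3.1]{lefebvre}, for a scalar stochastic problem with one delayed control and a finite horizon. They write the functional in absolute time, expand its differential into groups of coefficients, and complete the square. The first and last of these steps are borrowed here. The further saving is that the terms containing the controls or the delayed state are never expanded: they are all expressed through the two vectors $p_1,p_2\in\mathbb R^n$ that define the strategies.

One clause of \cite[Theorem 4]{source} cannot be proved. As printed, the theorem says that the Riccati-type equations make the strategies admissible, which includes closed-loop stability, and Section \ref{sec:example} gives a counterexample. The discussion after \cite[Corollary 1]{source} does ask for a separate stability check, and stability is also a hypothesis in the one-player case \cite[Theorem 2]{ortega1}. The theorem is proved here in that sense. The contents of this note are the following:
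\begin{enumerate}
\item A short proof that the strategies of \cite[Theorem 4]{source}, if stabilizing, form a Nash equilibrium (Theorem \ref{th:nash}). It needs no Cauchy formula, Bellman sufficiency theorem, or derivative of the initial function.
\item A short verification of the explicit solution of \cite[Theorem 5]{source}, with the order of two factors corrected (Theorem \ref{th:explicit}).
\item Two sufficient conditions for stability (Theorem \ref{th:stab}), and an example showing that some condition is necessary.
\end{enumerate}

\noindent\textbf{Notation.} The index $i\in\{1,2\}$ labels a player and $j$ the opponent. Initial functions $\varphi:[-h,0]\to\mathbb R^n$ are piecewise continuous, with supremum norm $\|\varphi\|_h$, and $x_t(\theta)=x(t+\theta)$. Also, $|v|_R^2=v^TRv$. For a kernel of one variable, a prime is the ordinary derivative. For a kernel of two variables it is $\partial_\xi+\partial_\theta$, understood as the derivative in the direction $(1,1)$.

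\section{Preliminaries}

Two elementary facts are used in the main proof.

\subsection{Quadratic functionals}

For a matrix $M_0$ and continuous kernels $M_1,M_2$, let
\begin{align*}
[M_0,M_1,M_2](\varphi)={}&\varphi^T(0)M_0\varphi(0)+2\varphi^T(0)\int_{-h}^0M_1(\theta)\varphi(\theta)\,d\theta\\
&+\int_{-h}^0\!\int_{-h}^0\varphi^T(\xi)M_2(\xi,\theta)\varphi(\theta)\,d\xi\,d\theta .
\end{align*}
This bracket is linear in the triple and is bounded by a multiple of $\|\varphi\|_h^2$. It depends on $M_0$ and $M_2$ only through their symmetric parts, $\frac12(M_0+M_0^T)$ and $\frac12(M_2(\xi,\theta)+M_2^T(\theta,\xi))$. Equality of symmetric parts is written $\doteq$. If $S=S^T$ and $p=P_0\varphi(0)+\int_{-h}^0P_1(\theta)\varphi(\theta)\,d\theta$, then
\begin{equation}\label{square}
p^TSp=\big[P_0^TSP_0,\ P_0^TSP_1(\theta),\ P_1^T(\xi)SP_1(\theta)\big](\varphi).
\end{equation}

\subsection{Leibniz's rule}

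Let $f(t,s)$ be bounded and Borel on the parallelogram $a\le t\le b$, $t-h\le s\le t$, and Lipschitz in $t$, uniformly in $s$. Then its integral in $s$ is Lipschitz in $t$ and, almost everywhere,
\begin{equation}\label{leibniz}
\frac{d}{dt}\int_{t-h}^tf(t,s)\,ds=f(t,t)-f(t,t-h)+\int_{t-h}^t\partial_tf(t,s)\,ds .
\end{equation}
The integrated form of \eqref{leibniz} follows by integrating $\partial_tf$ over the parallelogram in both orders. No smoothness in $s$ is required.

\section{Problem statement}

The game of \cite{source} has dynamics
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+B_1u_1(t)+B_2u_2(t),\qquad x_0=\varphi,
\end{equation}
with $h>0$, $x(t)\in\mathbb R^n$ and $u_i(t)\in\mathbb R^{m_i}$. Its performance indices are
\begin{equation}\label{cost}
J_i(\varphi,u_i,u_j)=\lim_{T\to\infty}\int_0^Tg_i\,dt,\qquad
g_i=[\Phi_{i,0},\Phi_{i,1},\Phi_{i,2}](x_t)+u_i^TR_{i,i}u_i+u_j^TR_{i,j}u_j .
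\end{equation}
The kernels $\Phi_{i,1},\Phi_{i,2}$ are continuous, the matrices $R_{i,i},R_{i,j}$ are symmetric, and $R_{i,i}>0$. A pair of strategies is \emph{admissible} when:
\begin{enumerate}[label=(\roman*)]
\item both are state feedbacks, $u_i(t)=u_i(x_t)$;
\item each $\varphi$ generates exactly one closed-loop solution on $[0,\infty)$;
\item the closed loop is asymptotically stable, that is, zero is Lyapunov stable and every solution tends to it;
\item the signals $t\mapsto u_i(x_t)$ are continuous.
\end{enumerate}

\begin{problem}
Find a Nash equilibrium: an admissible pair $(u_1^*,u_2^*)$ such that, for both players and all $\varphi$, one has $J_i(\varphi,u_i^*,u_j^*)\le J_i(\varphi,u_i,u_j^*)$ whenever $(u_i,u_j^*)$ is admissible.
\end{problem}

\begin{remark}
For the linear strategies considered in \cite[(6)]{source}, local and global asymptotic stability coincide. Nonlinear deviations are also allowed here. If one of them stabilizes only locally, Theorem \ref{th:nash}(a) still applies in its region of attraction.
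\end{remark}

\section{Main theoretical results}

The proof has three steps:
\begin{enumerate}
\item Differentiate a quadratic functional, and cancel $x(t-h)$ with the boundary conditions.
\item Recognize the remaining Riccati-type equations as the three entries of \eqref{square}.
\item Complete the square and integrate.
\end{enumerate}

Call $(\Pi_0,\Pi_1,\Pi_2)$ a \emph{symmetric triple} if $\Pi_0=\Pi_0^T$, the kernels $\Pi_1,\Pi_2$ are continuous, and $\Pi_2^T(\xi,\theta)=\Pi_2(\theta,\xi)$. All three are of size $n\times n$.

\begin{proposition}\label{prop}
Let $(\Pi_0,\Pi_1,\Pi_2)$ be a symmetric triple such that $\Pi_1',\Pi_2'$ are continuous up to the boundary and
\begin{equation}\label{bc}
\Pi_1(-h)=\Pi_0A_1,\qquad \Pi_2(-h,\theta)=A_1^T\Pi_1(\theta).
\end{equation}
Let $x$ solve \eqref{sys} with continuous controls. Put $V=[\Pi_0,\Pi_1,\Pi_2](x_t)$ and $p=\Pi_0x(t)+\int_{-h}^0\Pi_1(\theta)x(t+\theta)\,d\theta$. Then $V$ is locally Lipschitz in $t\ge0$ and, almost everywhere,
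\begin{equation}\label{Vdot}
\dot V=2p^T(B_1u_1+B_2u_2)+\big[\Pi_0A_0+A_0^T\Pi_0+2\Pi_1(0),\ A_0^T\Pi_1+\Pi_2(0,\cdot)-\Pi_1',\ -\Pi_2'\big](x_t).
\end{equation}
\end{proposition}

\begin{proof}
In absolute time,
\[
V=x^T(t)\Pi_0x(t)+2x^T(t)\!\int_{t-h}^t\!\Pi_1(s-t)x(s)\,ds+\int_{t-h}^t\!\int_{t-h}^t\!x^T(r)\Pi_2(r-t,s-t)x(s)\,ds\,dr .
\]
Apply \eqref{leibniz} to each integral sign. By symmetry, the two signs of the double integral give equal boundary terms. The four places where $t$ occurs contribute as follows:
\begin{align*}
\text{the factors }x(t):\quad&2p^T\dot x(t),\\
\text{the lower limits}:\quad&-2\Big(x^T(t)\Pi_1(-h)+\int_{-h}^0x^T(t+\xi)\Pi_2(\xi,-h)\,d\xi\Big)x(t-h),\\
\text{the upper limits}:\quad&[2\Pi_1(0),\ \Pi_2(0,\cdot),\ 0](x_t),\\
\text{the kernels}:\quad&-[0,\ \Pi_1',\ \Pi_2'](x_t).
\end{align*}
By \eqref{bc}, the second line is $-2p^TA_1x(t-h)$, which cancels the delayed term of the first. What remains of the first is $2p^T(B_1u_1+B_2u_2)$ plus $2p^TA_0x(t)=[\Pi_0A_0+A_0^T\Pi_0,\ A_0^T\Pi_1,\ 0](x_t)$.
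\end{proof}

To state the Riccati-type equations, let $C_i=B_iR_{i,i}^{-1}B_i^T$ and $D_{i,j}=B_jR_{j,j}^{-1}R_{i,j}R_{j,j}^{-1}B_j^T$, and stack the unknowns of the two players:
\[
P_{i,0}=\begin{pmatrix}\Pi_{i,0}\\ \Pi_{j,0}\end{pmatrix},\qquad
P_{i,1}(\theta)=\begin{pmatrix}\Pi_{i,1}(\theta)\\ \Pi_{j,1}(\theta)\end{pmatrix},\qquad
S_i=\begin{pmatrix}C_i&C_j\\ C_j&-D_{i,j}\end{pmatrix}.
\]

\begin{theorem}\label{th:nash}
For $i=1,2$, let $(\Pi_{i,0},\Pi_{i,1},\Pi_{i,2})$ be a symmetric triple satisfying \eqref{bc} and
\begin{align}
\Phi_{i,0}+\Pi_{i,0}A_0+A_0^T\Pi_{i,0}+2\Pi_{i,1}(0)&\doteq P_{i,0}^TS_iP_{i,0},\label{R0}\\
\Phi_{i,1}(\theta)+A_0^T\Pi_{i,1}(\theta)+\Pi_{i,2}(0,\theta)-\Pi_{i,1}'(\theta)&=P_{i,0}^TS_iP_{i,1}(\theta),\label{R1}\\
\Phi_{i,2}(\xi,\theta)-\Pi_{i,2}'(\xi,\theta)&\doteq P_{i,1}^T(\xi)S_iP_{i,1}(\theta).\label{R2}
\end{align}
Define $V_i=[\Pi_{i,0},\Pi_{i,1},\Pi_{i,2}]$ and
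\begin{equation}\label{ustar}
u_i^*(x_t)=-R_{i,i}^{-1}B_i^Tp_i,\qquad p_i=\Pi_{i,0}x(t)+\int_{-h}^0\Pi_{i,1}(\theta)x(t+\theta)\,d\theta .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If player $j$ uses $u_j^*$, and $u_i$ is any continuous control under which $x(t)\to0$, then
\begin{equation}\label{identity}
J_i(\varphi,u_i,u_j^*)=V_i(\varphi)+\int_0^\infty|u_i(t)-u_i^*(x_t)|_{R_{i,i}}^2\,dt\in(-\infty,+\infty].
\end{equation}
\item The pair $(u_1^*,u_2^*)$ satisfies \textup{(i), (ii)} and \textup{(iv)}. If it also satisfies \textup{(iii)}, it is a Nash equilibrium with costs $V_1(\varphi)$ and $V_2(\varphi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Equations \eqref{R1} and \eqref{R2} make $\Pi_{i,1}'$ and the symmetric kernel $\Pi_{i,2}'$ continuous. By \eqref{leibniz}, $p_1$ and $p_2$ are continuous in $t$. Hence Proposition \ref{prop} applies to $V_i$. When $g_i$ is added to \eqref{Vdot}, the entries of the bracket become the left sides of \eqref{R0}--\eqref{R2}. By \eqref{square}, this bracket is the quadratic form of $S_i$ at $(p_i,p_j)$. Moreover, $B_ju_j^*=-C_jp_j$ and $u_j^{*T}R_{i,j}u_j^*=p_j^TD_{i,j}p_j$. Therefore
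\begin{align}
\dot V_i+g_i={}&\big(p_i^TC_ip_i+2p_i^TC_jp_j-p_j^TD_{i,j}p_j\big)+2p_i^T(B_iu_i-C_jp_j)+u_i^TR_{i,i}u_i+p_j^TD_{i,j}p_j\nonumber\\
={}&p_i^TC_ip_i+2p_i^TB_iu_i+u_i^TR_{i,i}u_i\ =\ |u_i-u_i^*(x_t)|_{R_{i,i}}^2 .\label{key}
\end{align}
Integrate over $[0,T]$ and let $T\to\infty$. Since $\|x_T\|_h\to0$, also $V_i(x_T)\to0$, and \eqref{identity} follows.

(b) Condition (i) is clear, and (iv) is the continuity of $p_1,p_2$. The closed loop is the linear retarded equation
\begin{equation}\label{closed}
\dot x(t)=\tilde A_0x(t)+A_1x(t-h)+\int_{-h}^0G(\theta)x(t+\theta)\,d\theta,
\end{equation}
with $\tilde A_0=A_0-C_1\Pi_{1,0}-C_2\Pi_{2,0}$ and continuous $G=-C_1\Pi_{1,1}-C_2\Pi_{2,1}$. Such an equation has a unique solution on $[0,\infty)$ for each $\varphi$ \cite{kolmanovskii,kharitonov}, which is (ii). Under (iii), formula \eqref{identity} gives the cost $V_i(\varphi)$ for $u_i=u_i^*$, and at least $V_i(\varphi)$ for every admissible deviation.
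\end{proof}

\begin{remark}
Every solution of the equations in \cite[Theorem 4]{source} satisfies these hypotheses. Equations (26) and (27) there are \eqref{bc}. Equations (23)--(25) there are obtained from \eqref{R0}--\eqref{R2} by using $D_{i,i}=C_i$ and the block product
\[
\begin{pmatrix}X_i\\X_j\end{pmatrix}^{\!T}S_i\begin{pmatrix}Y_i\\Y_j\end{pmatrix}
=X_i^TC_iY_i+X_i^TC_jY_j+X_j^TC_jY_i-X_j^TD_{i,j}Y_j .
\]
In (23) and (25) the two middle terms are written as twice one of them, which has the same symmetric part. The assumptions $\Phi_{i,0}>0$ and $\Pi_{i,0}>0$ of \cite{source} were not used.
\end{remark}

The decoupling weights of \cite{kim,source} are considered next. The corresponding solution is easiest to check when both kernels are written through a single matrix function, as is done with delay Lyapunov matrices \cite{kharitonov}. Let $E_i$ be the matrix $S_i$ with its upper left block replaced by zero.

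\begin{theorem}\label{th:explicit}
For $i=1,2$, let $N_i$ and $\Pi_{i,0}$ be symmetric. Put $F_i=A_0^T-\Pi_{i,0}C_i$ and, for $\tau\ge0$, $U_i(\tau)=e^{F_i\tau}\Pi_{i,0}$ and $U_i(-\tau)=U_i^T(\tau)$. Define
\begin{equation}\label{kernels}
\Pi_{i,1}(\theta)=U_i(\theta+h)A_1,\qquad \Pi_{i,2}(\xi,\theta)=A_1^TU_i(\theta-\xi)A_1,
\end{equation}
and suppose that the weights are those of \cite[(32)--(34)]{source}, namely
\begin{align}
\Phi_{i,0}&\doteq N_i-2\Pi_{i,1}(0)+P_{i,0}^TE_iP_{i,0},\label{W0}\\
\Phi_{i,1}(\theta)&=-\Pi_{i,2}(0,\theta)+P_{i,0}^TE_iP_{i,1}(\theta),\nonumber\\
\Phi_{i,2}(\xi,\theta)&\doteq P_{i,1}^T(\xi)S_iP_{i,1}(\theta).\nonumber
\end{align}
Then the triples are symmetric and satisfy \eqref{bc}, \eqref{R1} and \eqref{R2}, while \eqref{R0} is equivalent to
\begin{equation}\label{are}
\Pi_{i,0}A_0+A_0^T\Pi_{i,0}-\Pi_{i,0}C_i\Pi_{i,0}+N_i=0 .
\end{equation}
Thus, if \eqref{are} holds for both players and \eqref{closed} is asymptotically stable, then \eqref{ustar} is a Nash equilibrium.
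\end{theorem}

\begin{proof}
As $U_i(0)=\Pi_{i,0}$ is symmetric, $U_i$ is continuous. Symmetry and \eqref{bc} are then read from \eqref{kernels}. A function of $\theta-\xi$ is constant in the direction $(1,1)$, so $\Pi_{i,2}'=0$, which gives \eqref{R2}. Since $S_i-E_i=\operatorname{diag}(C_i,0)$, equation \eqref{R1} reduces to $\Pi_{i,1}'=F_i\Pi_{i,1}$, which holds, and \eqref{R0} reduces to \eqref{are}.
\end{proof}

If $N_i>0$ and $(A_0,B_i)$ is stabilizable, \eqref{are} has a positive definite solution \cite{engwerda}. The product $\Pi_{i,0}A_1$ in \eqref{kernels} is printed as $A_1\Pi_{i,0}$ in \cite[(36)]{source}. The order used here is the one required by \eqref{bc}.

\begin{corollary}
Theorem \ref{th:explicit} remains true if \eqref{W0} is replaced by $\Phi_{i,0}\doteq N_i-2\Pi_{i,1}(0)$ and \eqref{are} by the coupled equations of the delay-free game, $\Pi_{i,0}A_0+A_0^T\Pi_{i,0}+N_i=P_{i,0}^TS_iP_{i,0}$.
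\end{corollary}

Indeed, $\Phi_{i,0}$ occurs only in \eqref{R0}. This recovers \cite[Corollary 1]{source}.

It remains to give conditions for (iii). The first one below follows from \eqref{key}. The second is the test of \cite[Theorem 6]{source}, with the same functional, and is included for completeness. There $G$ and $G^T$ appear in the opposite order, which makes no difference for a scalar plant.

\begin{theorem}\label{th:stab}
Under the hypotheses of Theorem \ref{th:nash}, the pair \eqref{ustar} is admissible, and hence a Nash equilibrium, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item For one player $i$, the functional $V_i$ is nonnegative and $g_i\ge c|x(t)|^2$ along all solutions of \eqref{closed}, with a constant $c>0$.
\item There are symmetric positive definite matrices $X,Y,Z,Q$ with
\[
\tilde A_0^TX+X\tilde A_0+Y+hZ+X\Big(A_1Y^{-1}A_1^T+\int_{-h}^0G(\theta)Z^{-1}G^T(\theta)\,d\theta\Big)X=-Q .
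\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases there are a functional $W$ and constants $k,c>0$ such that $0\le W(\varphi)\le k\|\varphi\|_h^2$ and $\dot W\le-c|x(t)|^2$ along \eqref{closed}. In case (a), take $W=V_i$ and use \eqref{key}. In case (b), take
\[
W(x_t)=|x(t)|_X^2+\int_{t-h}^t\big(|x(s)|_Y^2+(h+s-t)|x(s)|_Z^2\big)ds .
\]
Then \eqref{leibniz} and the inequality $2a^Tb\le|a|_{M^{-1}}^2+|b|_M^2$, with $M=Y$ for the delayed term and $M=Z$ for the distributed term, give $\dot W\le-|x(t)|_Q^2$.

The conclusion now follows by a standard square-integrability argument. Integrating $\dot W$ bounds the norm of $x$ in $L^2(0,\infty)$ by a multiple of $\|\varphi\|_h$. By \eqref{closed}, the same is true of $\dot x$. Hence $|x(t)|^2=|\varphi(0)|^2+2\int_0^tx^T\dot x\,ds$ is bounded by a multiple of $\|\varphi\|_h^2$ and has a limit. That limit is zero because $x\in L^2$.
\end{proof}

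\section{An example}\label{sec:example}

Condition (iii) cannot be removed from Theorem \ref{th:nash}(b). Take $n=1$, $h=1$, $A_0=1$, $A_1=-1$ and, for both players, $B_i=R_{i,i}=R_{i,j}=1$ and
\[
(\Pi_{i,0},\Pi_{i,1},\Pi_{i,2})=(1,-1,1),\qquad(\Phi_{i,0},\Phi_{i,1},\Phi_{i,2})=(2,-2,2).
\]
The conditions \eqref{bc} hold. The entries of $S_i$ add up to $2$, so \eqref{R0}--\eqref{R2} read
\[
2+1+1-2=2,\qquad-2-1+1-0=-2,\qquad2-0=2 .
\]
These are exact equalities, and $\Phi_{i,0},\Pi_{i,0}>0$. Thus the equations of \cite[Theorem 4]{source} hold, together with its sign, symmetry and continuity conditions. However, $u_i^*=-p_i$ with $p_i=x(t)-\int_{t-1}^tx(s)\,ds$, and the closed loop is
\[
\dot x(t)=x(t)-x(t-1)-2\Big(x(t)-\int_{t-1}^tx(s)\,ds\Big).
\]
Every constant solves this equation, so the strategies are not admissible. Here $V_i=p_i^2$ and $g_i=2p_i^2+u_1^2+u_2^2$ are nonnegative. The example therefore also shows that Theorem \ref{th:stab}(a) fails with $c=0$.

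\section*{Appendix: Performance index without cross terms}

Let $\Phi_{i,0}>0$, $\Phi_{i,1}=0$, $\Phi_{i,2}=0$ and $R_{i,j}\ge0$. Under the hypotheses of Theorem \ref{th:nash}, the pair \eqref{ustar} is then a Nash equilibrium if and only if $V_1\ge0$. Sufficiency is Theorem \ref{th:stab}(a), because $g_1\ge x^T(t)\Phi_{1,0}x(t)$. Conversely, an equilibrium is admissible, so \eqref{identity} gives $V_1(\varphi)=J_1(\varphi,u_1^*,u_2^*)\ge0$.

\end{document}
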